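# What Diversity-Aware Prompt Routing Converges To: Kelly Portfolios and Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

The DAK-UCB router of Jafari and Farnia scores a generative model by its fidelity minus the average similarity of a new generation to that model's own archive. The router itself fills the archives, so its objective depends on its past decisions. We ask what a router that succeeds at this objective converges to. When fidelities agree and topics are separated, the traffic shares of every no-regret router converge to the Kelly (log-optimal) portfolio, with the models' RKE diversity scores in the role of asset returns. This follows from a finite-time inequality for general kernels, which also covers continuous prompts with a narrow RBF kernel. A model that is most diverse on no prompt can take all the traffic. When fidelities differ, the same objective simulates fictitious play in any symmetric game. We give an instance with three models and three topics in which the shares of the zero-regret router almost surely fail to converge.

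## 1 Introduction

Generative AI services often choose among several models for each prompt. Choosing by fidelity alone can produce a repetitive collection of outputs. To address this, Jafari and Farnia (2026) introduced DAK-UCB, a contextual bandit algorithm with a penalty derived from the joint Rényi kernel entropy (JRKE). When model $g$ answers prompt $t$ with output $x$, the penalty label specified in their Appendix B is

$$
\frac1{|\mathcal D_g|}\sum_{(t',x')\in\mathcal D_g}k_{\mathcal T}(t,t')^2\,k_{\mathcal X}(x,x')^2,\tag{1}
$$

where $\mathcal D_g$ is the archive of model $g$.

Their analysis treats the mean of (1) as a fixed function of $t$. However, $\mathcal D_g$ contains only the prompts that were routed to $g$. A model looks repetitive on topics it has often received and looks diverse on topics it has never seen. Low regret therefore does not by itself say which model ends up answering which prompt.

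The natural guess is that each prompt goes to the model most diverse on it. Consider two equally likely, unrelated topics and three models of equal fidelity, with RKE scores $(8,1)$, $(1,8)$ and $(5,5)$. We show that every no-regret router sends asymptotically all traffic to the third model. This is the allocation of a Kelly gambler who reads the scores as returns, although the routing objective contains no logarithm.

The main contributions are:

- Identifying the Kelly portfolio as the limit of no-regret routing for diversity, with a finite-time bound for general kernels (Theorem 1).
- Determining the worst-case JRKE loss of this limit, and the consequences for DAK-UCB itself (Propositions 1 and 2).
- Embedding every symmetric game in the fidelity–diversity objective (Theorem 2).
- Proving almost-sure non-convergence with three models (Theorem 3).

## 2 Related Works

**Online selection of generative models.** Hu et al. (2025) route prompts by fidelity. Rezaei et al. (2025) and Dibaei Nia and Farnia (2026) bound regret against the best prompt-free mixture. The closest work is Jafari and Farnia (2026), which bounds the regret of a phased variant of DAK-UCB for fixed target functions. These guarantees do not address the dependence of the target on the routing history.

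**Log-optimal allocation.** The log-optimal portfolio is due to Kelly (1956). The fixed-point equations of our limit are classical in rate–distortion theory (Blahut, 1972), portfolio optimization (Cover, 1984) and rational inattention (Matějka and McKay, 2015). Okawa (2026) uses a share-weighted allocation as a model of LLM ecosystems, whereas here that form is derived. Kushner and Whiting (2004) show that another greedy ratio rule, proportional-fair scheduling, maximizes a logarithmic utility. Our proof extends to kernels the product-of-counts calculation for Laplace's predictor (Cesa-Bianchi and Lugosi, 2006, Chapter 9).

**Learning in games.** Cycling of fictitious play was found by Shapley (1964). Our three-model game is of the rock–paper–scissors type studied by Gaunersofer and Hofbauer (1995). The principle that noise prevents convergence to unstable points is from Pemantle (1990). Our dynamics is discontinuous, so we give a direct proof. Wei et al. (2026) study best-response cycles among platforms that choose generative models strategically. In our setting there is a single router and the models never change.

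## 3 Preliminaries

### 3.1 Notations and Definitions

Prompts $t_1,t_2,\dots$ are i.i.d. with law $P$ on $\mathcal T$. Model $g\in[G]$ has output law $P_g(\cdot|t)$ and a fidelity score in $[0,1]$ with mean $s_g(t)$. The kernels $k_{\mathcal T},k_{\mathcal X}$ equal 1 on the diagonal and have separable feature spaces. For independent $x\sim P_g(\cdot|t)$ and $x'\sim P_g(\cdot|t')$, define

$$
K_g(t,t')=\mathbb E\,k_{\mathcal X}(x,x')^2,\qquad Q_g(t,t')=k_{\mathcal T}(t,t')^2K_g(t,t'),\qquad r_g(t)=1/K_g(t,t).
$$

Thus $r_g(t)$ is the RKE score of model $g$ on prompt $t$ (Jalali et al., 2023). The JRKE of a joint prompt–output law is $1/\mathbb E[k_{\mathcal T}^2k_{\mathcal X}^2]$, taken over two independent draws. We say that topics are *separated* if $\mathcal T=[n]$, every $P_t>0$, and $k_{\mathcal T}(t,t')=\mathbf 1\{t=t'\}$.

A router chooses $g_i$ from $t_i$ and the past. The first $G$ prompts go to models $1,\dots,G$. After $T$ rounds, model $g$ has been used $N_g(T)$ times and has *share* $m_g(T)=N_g(T)/T$. Its penalty and objective are

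$$
D_{g,T}(t)=\frac1{\max\{1,N_g(T)\}}\sum_{l\le T:\,g_l=g}Q_g(t,t_l),\qquad J_{g,T}=s_g-\lambda D_{g,T},\qquad\lambda>0 .
$$

The penalty is (1) with the outputs averaged out. Conditioning on the archived outputs instead changes it by a uniform $o(1)$ as $N_g\to\infty$, by the strong law for bounded Hilbert-space martingale differences. Set

$$
\rho_i=\max_gJ_{g,i-1}(t_i)-J_{g_i,i-1}(t_i),\qquad \mathrm{Reg}_T=\sum_{i\le T}\rho_i .
$$

A router is *no-regret* if $\mathrm{Reg}_T=o(T)$ almost surely. It is *exact* if $\rho_i=0$ for all $i>G$.

### 3.2 Kelly Portfolios

Write $r(t)=(r_g(t))_g$. A *Kelly portfolio* is a maximizer $m^*$ over the simplex of

$$
W(m)=\mathbb E_{t\sim P}\log\big(m\cdot r(t)\big).
$$

By strict concavity of the logarithm, $R(t)=m^*\cdot r(t)$ does not depend on the maximizer. A portfolio $m^*$ is a maximizer if and only if

$$
\kappa_g:=\mathbb E\,\frac{r_g(t)}{m^*\cdot r(t)}\le1\quad\text{for all }g,\text{ with equality when }m_g^*>0\tag{2}
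$$

(Cover and Thomas, 2006, Theorem 16.2.1). To shares $m$ we associate the routing probabilities

$$
\alpha^m_g(t)=\frac{m_g\,r_g(t)}{m\cdot r(t)} .
$$

## 4 Long-Run Behavior of Diversity-Aware Routing

### 4.1 Convergence to the Kelly Portfolio

Fix a finite partition of $\mathcal T$ into cells $c$ of probability $P_c>0$. Choose numbers $r_{gc}>0$ and $\eta\ge0$ such that, for every $g$,

$$
\sum_{i,l\le k}Q_g(u_i,u_l)\ge\frac{k^2}{r_{gc}}\quad\text{for all }c,\ k\text{ and }u_1,\dots,u_k\in c,\tag{A}
$$

$$
\sum_c r_{gc}\,\mathbb E[Q_g(t,t')\mid t\in c]\le e^{\eta}\quad\text{for all }t'\in\mathcal T.\tag{B}
$$

Condition (A) says that model $g$ cannot exceed JRKE $r_{gc}$ on prompts from $c$. The parameter $\eta$ measures how far the cells are from being homogeneous and mutually unrelated.

Let $m^*$, $R_c$ and $\kappa_g$ be the Kelly quantities for returns $r_{gc}$ and probabilities $P_c$. Let $\pi_{gc}(T)$ be the fraction of the first $T$ rounds with $g_i=g$ and $t_i\in c$. Define

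$$
\tilde\pi_{gc}=\frac{m_g(T)P_cr_{gc}}{R_c},\qquad \mathcal E_T=\sum_{g,c}\pi_{gc}\log\frac{\pi_{gc}}{\tilde\pi_{gc}} .
$$

By (2), $\tilde\pi$ has mass $\sum_gm_g\kappa_g\le1$. Pinsker's inequality and the log-sum inequality therefore give

$$
\mathcal E_T\ge\tfrac12\|\pi-\tilde\pi\|_1^2,\qquad \mathcal E_T\ge\sum_gm_g(T)\log(1/\kappa_g).\tag{3}
$$

**Theorem 1 (Kelly inequality).** *Assume (A) and (B). Put $M=\max_cR_c/P_c$ and $\Delta=\sup_{g,h,t}|s_g(t)-s_h(t)|$. Every router satisfies*

$$
\mathbb E\,\mathcal E_T\le\eta+\frac{M\Delta}{\lambda}+\frac MT\left(\frac{\mathbb E\,\mathrm{Reg}_T}{\lambda}+G(1+\log T)\right).
$$

*Every no-regret router satisfies $\limsup_T\mathcal E_T\le\eta+M\Delta/\lambda$ almost surely.*

**Corollary 1 (Separated topics).** *Suppose topics are separated and fidelities agree. For every no-regret router, almost surely, $m(T)$ approaches the set of Kelly portfolios and*

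$$
\pi_{gt}(T)-P_t\,\alpha_g^{m(T)}(t)\to0 .
$$

*An exact router uses each model with $\kappa_g<1$ only $O(\log T)$ times in expectation.*

Thus a deterministic router behaves in the limit like a mixture, and every surviving model serves every topic. The conclusion extends to continuous prompts.

**Corollary 2 (RBF kernel).** *Let $P$ have a continuous positive density on $[0,1]^d$. Suppose each $K_g$ is continuous with positive diagonal, fidelities agree, and $k_{\mathcal T}$ is the RBF kernel of bandwidth $\sigma$. Fix $\delta>0$ and a continuous $f$. For all sufficiently small $\sigma$, every no-regret router almost surely satisfies, for all large $T$ and all $g$,*

$$
W(m(T))\ge\max W-\delta,\qquad\Big|\frac1T\sum_{i\le T:\,g_i=g}f(t_i)-\int f\,\alpha_g^{m(T)}\,dP\Big|\le\delta .
$$

The limit can be much less diverse than the *specialist router*, which sends each topic to a model with the largest RKE on it.

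**Proposition 1 (Diversity loss).** *For separated topics and a Kelly portfolio $m^*$, the JRKE of $\alpha^{m^*}$ is at least $\min_tP_t$ times that of the specialist router. For $n\ge2$ equally likely topics, the factor $1/n$ cannot be improved.*

### 4.2 Consequences for DAK-UCB

On separated topics, let $N_{gt}$ count the uses of model $g$ on topic $t$. With ridge parameter $\gamma>0$, DAK-UCB maximizes

$$
\hat s_g(t)-\lambda\hat D_g(t)+\frac{\beta_i}{\sqrt{N_{gt}+\gamma}} .
$$

Each estimate is the sum of the labels at $(g,t)$ divided by $N_{gt}+\gamma$. For an unbounded horizon we take $\beta_i\uparrow\infty$ with $\beta_i=o(\sqrt i)$, which includes the usual order $\sqrt{\log i}$.

**Proposition 2.** *Suppose topics are separated.*

*(a) If all labels (1) are recomputed against the current archives at each round, DAK-UCB is no-regret.*

*(b) Suppose each label is computed once, when its output is generated, and fidelities agree. Almost surely, if $\pi(T)$ converges, its limit is $P_t\alpha_g^m(t)$, where $m$ is a Kelly portfolio for the models with positive limiting share.*

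With equal fidelities, neither version can therefore converge to a specialist router that uses more than one model. Proofs for Sections 4.1 and 4.2 are in Appendix A.

### 4.3 Unequal Fidelities and Fictitious Play

In a symmetric game with payoff matrix $A$, fictitious play chooses $g_i$ to maximize $(Am(i-1))_g$. Once fidelities differ, routing can reproduce this dynamics for any $A$.

**Theorem 2 (Every game occurs).** *For every $A\in\mathbb R^{G\times G}$ and $\delta>0$, there is an instance with $G$ models and $G+1$ equally likely separated topics in which every no-regret router almost surely satisfies*

$$
\limsup_{T\to\infty}\frac1T\sum_{i=G+1}^T\Big[\max_h\,(Am(i-1))_h-(Am(i-1))_{g_i}\Big]\le\delta .
$$

*In particular, if $m(T)\to m$, then $m$ is a $\delta$-equilibrium: $\max_h(Am)_h\le m\cdot Am+\delta$.*

**Theorem 3 (Non-convergence).** *There is an instance with three models and three equally likely separated topics in which, for every exact router, $m(T)$ almost surely does not converge.*

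Theorem 3 allows arbitrary tie-breaking, and the router knows all the models. The non-convergence comes from the objective itself. Both proofs are in Appendix B.

## 5 Conclusion

Comparing each model with its own archive selects the Kelly portfolio when only diversity matters and prompt similarity is local. Subtracting that penalty from a fidelity score can produce the dynamics of an arbitrary game.

On separated topics, a small change restores convergence to the set of Kelly portfolios. Maximizing $s_g-\lambda\log D_g$ is the same as minimizing $D_ge^{-s_g/\lambda}$. Corollary 1 therefore applies to the exact router for this index, with returns $r_g(t)e^{s_g(t)/\lambda}$.

For DAK-UCB with labels that are never recomputed, we have restricted the possible limits but have not proved convergence. We have not treated the JKD penalty or Mixture-DAK-UCB.

## References

- R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory*, 1972.
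- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- T. Cover. An algorithm for maximizing expected log investment return. *IEEE Trans. Inf. Theory*, 1984.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- B. Dibaei Nia and F. Farnia. Mixture-Greedy for online generative model selection. arXiv:2603.21716, 2026.
- A. Gaunersofer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games Econ. Behav.*, 1995.
- X. Hu, H. Leung and F. Farnia. PAK-UCB contextual bandit. *ICML*, 2025.
- D. Jafari and F. Farnia. DAK-UCB: Diversity-aware prompt routing for LLMs and generative models. arXiv:2603.23140, 2026.
- M. Jalali, C. T. Li and F. Farnia. An information-theoretic evaluation of generative models in learning multi-modal distributions. *NeurIPS*, 2023.
- J. Kelly. A new interpretation of information rate. *Bell Syst. Tech. J.*, 1956.
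- H. Kushner and P. Whiting. Convergence of proportional-fair sharing algorithms under general conditions. *IEEE Trans. Wireless Commun.*, 2004.
- F. Matějka and A. McKay. Rational inattention to discrete choices. *Amer. Econ. Rev.*, 2015.
- M. Okawa. How selection shapes diversity in LLM ecosystems. arXiv:2612.03445, 2026.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
- P. Rezaei, F. Farnia and C. T. Li. Be more diverse than the most diverse. *ICLR*, 2025.
- L. Shapley. Some topics in two-person games. In *Advances in Game Theory*, 1964.
- X. Wei, M. Shi and X. Zhang. Market games for generative models. arXiv:2602.17787, 2026.

## Appendix A. Derivation of the Kelly Limit

### A.1 A Product Inequality for Kernel Matrices

The following bound holds for every ordering of the points, so it applies to adaptively filled archives.

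**Lemma 1.** *Let $Q$ be a symmetric $N\times N$ matrix with entries in $[0,1]$. Suppose $\sum_{i,l\in S}Q_{il}\ge|S|^2/r$ for all $S\subseteq[N]$, where $r>0$. Then*

$$
\prod_{i=1}^N\Big(1+\sum_{l<i}Q_{il}\Big)\ge\frac{N!}{r^N}.
$$

*Proof.* Singletons show that $r\ge1$. Call the factors $B_i$. For $|S|=k$,

$$
\sum_{i\in S}B_i\ge k+\tfrac12\Big(\sum_{i,l\in S}Q_{il}-k\Big)\ge\frac{k(k+1)}{2r}.
$$

Sort the numbers $rB_i$ as $z_1\le\dots\le z_N$. All partial sums of $z_k-k$ are then nonnegative. Since $1/z_k$ is positive and nonincreasing, Abel summation gives

$$
\sum_k\log\frac{z_k}{k}\ge\sum_k\frac{z_k-k}{z_k}\ge0.\qquad\square
$$

### A.2 Proof of Theorem 1

Let $c_i$ be the cell of $t_i$. Put

$$
\tau_i=N_{g_i}(i),\qquad B_i=1+\sum_{l<i:\,g_l=g_i}Q_{g_i}(t_i,t_l),\qquad Z_i=\frac{R_{c_i}B_i}{P_{c_i}\tau_i}.
$$

We bound the geometric mean of the $Z_i$ from below and their arithmetic mean from above.

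**Geometric mean.** Write $N_{gc}=T\pi_{gc}$. Discard from $B_i$ the nonnegative terms with $c_l\ne c_i$, and apply Lemma 1 to each pair $(g,c)$ using (A). Since $\prod_i\tau_i=\prod_gN_g!$,

$$
\prod_{i\le T}\frac{B_i}{\tau_i}\ge\prod_g\frac{\prod_cN_{gc}!\,r_{gc}^{-N_{gc}}}{N_g!}\ge\prod_{g,c}\Big(\frac{N_{gc}}{N_gr_{gc}}\Big)^{N_{gc}} .
$$

The last step holds because a multinomial probability is at most 1. Hence $\prod_iZ_i\ge e^{T\mathcal E_T}$.

**Arithmetic mean.** The definition of $\rho_i$ gives

$$
\frac{B_i}{\tau_i}\le D_{g_i,i-1}(t_i)+\frac1{\tau_i}\le\min_gD_{g,i-1}(t_i)+\frac{\rho_i+\Delta}{\lambda}+\frac1{\tau_i}.
$$

Bound the minimum by the average with weights $m_g^*r_{gc_i}/R_{c_i}$. Then

$$
Z_i\le F_i+M\Big(\frac{\rho_i+\Delta}{\lambda}+\frac1{\tau_i}\Big),\qquad F_i=\frac1{P_{c_i}}\sum_gm_g^*r_{gc_i}D_{g,i-1}(t_i).
$$

We have $0\le F_i\le M$. Each $D_{g,i-1}$ is zero or an average of functions $Q_g(\cdot,t')$ determined by the past. By (B), the conditional mean of $F_i$ given the past is at most $e^\eta$.

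Using AM–GM and $\sum_i1/\tau_i\le G(1+\log T)$,

$$
e^{\mathcal E_T}\le\frac1T\sum_{i\le T}F_i+\frac{M\Delta}\lambda+\frac MT\Big(\frac{\mathrm{Reg}_T}\lambda+G(1+\log T)\Big).
$$

Jensen's inequality and $\log(e^\eta+y)\le\eta+y$ for $y\ge0$ give the first claim. The strong law for bounded martingale differences gives $\limsup T^{-1}\sum_iF_i\le e^\eta$, and hence the second. $\square$

### A.3 Proofs of the Corollaries

Suppose $\Delta=0$ and the router is no-regret. Sum $\pi-\tilde\pi$ over $g$ and use (3). Since empirical cell frequencies converge to $P_c$, almost surely

$$
\limsup_T\sum_cP_c\Big|\frac{m(T)\cdot r_c}{R_c}-1\Big|\le\sqrt{2\eta},\tag{4}
$$

where $r_c=(r_{gc})_g$. The sum in (4) is also the $\ell_1$ distance between $\tilde\pi$ and the array $P_cm_gr_{gc}/(m\cdot r_c)$. Thus

$$
\limsup_T\sum_{g,c}\Big|\pi_{gc}-\frac{P_cm_gr_{gc}}{m\cdot r_c}\Big|\le2\sqrt{2\eta}.\tag{5}
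$$

*Proof of Corollary 1.* Take singleton cells and $r_{gt}=r_g(t)$. Conditions (A) and (B) hold with equality and $\eta=0$. By (4), every limit point $m$ has $m\cdot r(t)=R(t)$ for all $t$, so it is a Kelly portfolio. The routing frequencies follow from (5). An exact router has $\mathrm{Reg}_T\le\lambda G$, so Theorem 1 and (3) give

$$
\mathbb EN_g(T)\log(1/\kappa_g)\le MG(2+\log T).\qquad\square
$$

*Proof of Corollary 2.* Use cubes of side $h=1/\lceil\sigma^{-1/3}\rceil$ with centers $t_c$. All $o(1)$ terms below are uniform as $\sigma\to0$. Write $k_{\mathcal T}(t,t')^2=z_\sigma\varphi(t-t')$, where $\varphi=\psi*\psi$ and $\psi$ is the $N(0,\sigma^2I/4)$ density.

For a probability measure $\nu$ on a cell, the concentric cube of side $h+2\sqrt\sigma$ carries mass $1-o(1)$ of $\psi*\nu$. Cauchy–Schwarz on that cube gives

$$
\iint\varphi(t-t')\,d\nu\,d\nu=\int(\psi*\nu)^2\ge(1-o(1))h^{-d}.
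$$

Also $K_g\ge(1-o(1))/r_g(t_c)$ on $c\times c$. So (A) holds with $r_{gc}=(1+o(1))\,r_g(t_c)h^d/z_\sigma$, using one common factor $1+o(1)$.

The conditional prompt density on each cell is $(1+o(1))h^{-d}$. The left side of (B) is therefore

$$
(1+o(1))\int_{[0,1]^d}r_g(t)K_g(t,t')\varphi(t-t')\,dt\le1+o(1),
$$

and we may take $\eta\to0$.

The ratios in (4) lie in a compact subset of $(0,\infty)$ independent of $\sigma$. Hence $m(T)$ is asymptotically within $O(\sqrt\eta)$ of maximizing $\sum_cP_c\log(m\cdot r(t_c))$. This function converges uniformly to $W$, which proves the first assertion. The second follows from (5) and uniform continuity of $f$ and $(m,t)\mapsto\alpha^m(t)$. $\square$

### A.4 Proofs of the Propositions

Let $\mu_g(t)$ be the mean embedding of $P_g(\cdot|t)$ for the kernel $k_{\mathcal X}^2$. Then $\|\mu_g(t)\|^2=1/r_g(t)$.

*Proof of Proposition 1.* By convexity, the inverse JRKE of $\alpha^{m^*}$ satisfies

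$$
\sum_tP_t^2\Big\|\sum_g\alpha_g^{m^*}(t)\mu_g(t)\Big\|^2\le\sum_t\frac{P_t^2}{R(t)} .
$$

The specialist router has inverse JRKE $\sum_tP_t^2/\max_gr_g(t)$. Condition (2) gives $R(t)\ge P_t\max_gr_g(t)$, which proves the bound.

For sharpness, take $n$ specialists, each with RKE $y$ on its own topic and 1 elsewhere. Add a generalist with RKE $1+y/n$ everywhere. At the portfolio holding only the generalist, each specialist has $\kappa_g=(y+n-1)/(y+n)<1$. This is therefore the unique Kelly portfolio. For large $y$ the JRKE ratio is $(1+y/n)/y$, which tends to $1/n$. $\square$

*Proof of Proposition 2.* The estimates are bounded. If $(g,t)$ were used finitely often, its index would grow proportionally to $\beta_i$. Some $(h,t)$ is used infinitely often and has index $o(\beta_i)$, a contradiction. So every pair is used infinitely often.

The successive outputs at $(g,t)$ are i.i.d. Let $\phi_j$ be their features for $k_{\mathcal X}^2$, with running means $\bar\phi_j$. Almost surely $\hat s_g(t)\to s_g(t)$ and $\bar\phi_j\to\mu_g(t)$.

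(a) The recomputed labels average to $(N_{gt}/N_g)\|\bar\phi_{N_{gt}}\|^2=D_{g,T}(t)+o(1)$. Hence $\rho_i\le o(1)+\beta_i/\sqrt{N_{g_it_i}+\gamma}$. Summing gives $\mathrm{Reg}_T\le o(T)+O(\beta_T\sqrt T)=o(T)$.

(b) The $j$th label at $(g,t)$ is $(N_{gt}/N_g)\langle\phi_j,\bar\phi_{j-1}\rangle$, with the counts taken at that time. Suppose $\pi(T)\to\pi$, with shares $m$. For every survivor, meaning $m_g>0$, averaging gives

$$
\hat D_g(t)\to d_{gt}:=\frac{\pi_{gt}}{m_gr_g(t)} .
$$

If $\pi_{ht}>0$, then $h$ is selected infinitely often at $t$ and its bonus tends to zero. Thus $0<d_{ht}\le d_{gt}$ for every survivor $g$. It follows that $\pi_{gt}>0$, and exchanging $g$ and $h$ gives $d_{gt}=d_{ht}$. Therefore $\pi_{gt}=P_t\alpha_g^m(t)$. Summing over $t$ gives (2) for the survivors. $\square$

## Appendix B. Analysis with Unequal Fidelities

### B.1 Construction and Notation

Take $n$ equally likely separated topics and $\lambda=1$. Equip $\mathbb R^n$ with $\langle y,z\rangle=n^{-1}\sum_ty_tz_t$ and the associated norm $|\cdot|$. Let $H$ be the subspace orthogonal to $\mathbf 1$. Products, quotients and maxima of vectors are coordinatewise.

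Choose $a_g,b_g\in H$ with $A_{gh}=\langle b_g,a_h\rangle$. When $n=G+1$, one can take the $b_g$ orthonormal and $a_h=\sum_gA_{gh}b_g$. Constants $C$ depend only on $n$ and these vectors. Throughout, $\epsilon>0$ is sufficiently small. Define

$$
w_g=\mathbf 1-\epsilon b_g\in[\tfrac12,\tfrac32]^n,\qquad r_g=2w_g,\qquad s_g=\frac{\mathbf 1+\epsilon^2a_g}{2nw_g}.
$$

To realize these values, give each pair $(g,t)$ its own three equally likely outputs. They have fidelity $s_g(t)$ and pairwise squared similarity $(3/r_g(t)-1)/2\in[0,1]$, and they are orthogonal to all other outputs. By symmetry, conditioning on the archived outputs gives exactly the same penalty $D_{g,T}$ in these instances.

Consider a time $T\ge G$, which we suppress in the notation. Let $\nu_g=(N_{gt}/N_g)_t$ and $j_g=2nJ_g$. Then

$$
w_gj_g=\mathbf 1+\epsilon^2a_g-n\nu_g\in H .
$$

Put $Y_g=N_gw_gj_g$, $X=\sum_gY_g$ and $x=X/T$. Encode prompt $t_i$ as $\xi_i=ne_{t_i}-\mathbf 1$. These vectors are i.i.d. with mean zero. Sending a prompt $\xi$ to model $g$ adds $\epsilon^2a_g-\xi$ to both $Y_g$ and $X$. Consequently, almost surely,

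$$
x=\epsilon^2\bar a(m)+o(1),\qquad\bar a(m):=\sum_gm_ga_g.\tag{6}
$$

In particular, eventually $|x|\le C_0\epsilon^2$, where $C_0=1+\max_g|a_g|$. Finally, define

$$
v=\max_gj_g,\quad\Gamma_g=\langle w_g,v-j_g\rangle\ge0,\quad u=\frac{x}{\sum_gm_gw_g},\quad V=\frac12\sum_gN_g\langle w_g,(j_g-u)^2\rangle .
$$

The vector $u$ is the coordinatewise mean of the $j_g$ with weights $N_gw_g$, so it minimizes the expression defining $V$. A prime will denote the value after the next round.

### B.2 Proof of Theorem 2

The quantity $\Gamma_g$ measures how far model $g$ is from optimal across all topics. The next lemma shows that a model with small $\Gamma_g$ is a near-best response in the game, and that selecting a model with large $\Gamma_g$ tends to decrease $V$.

**Lemma 2.** *For every $g$,*

$$
|v-u|+\max_h|j_h-u|\le C(\Gamma_g+\epsilon|x|),\tag{7}
$$

$$
\max_h\langle b_h-b_g,x\rangle\le C(\Gamma_g/\epsilon+\epsilon|x|).\tag{8}
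$$

*If $|x|\le C_0\epsilon^2$ and the next prompt $\xi$ goes to $g$ with regret $\rho$, then*

$$
V'-V\le-\tfrac12\Gamma_g+C\epsilon^3|x|+C/N_g+2n\rho-\langle v-u,\xi\rangle.\tag{9}
$$

*Proof.* Write $\Gamma_{\max}=\max_h\Gamma_h$. Since $v-j_h\ge0$ and $w_h\ge\frac12$, we have $|v-j_h|\le C\Gamma_h$. As $u$ is a coordinatewise average, the left side of (7) is at most $C\Gamma_{\max}$.

The identity $\langle w_h,j_h\rangle=0$ gives

$$
\Gamma_g-\Gamma_h=\epsilon\langle b_h-b_g,v\rangle.\tag{10}
$$

Since $|u|\le2|x|$, we obtain $\Gamma_{\max}-\Gamma_g\le C\epsilon(|x|+\Gamma_{\max})$. Hence $\Gamma_{\max}\le2\Gamma_g+C\epsilon|x|$, which proves (7).

Next, $|u-x|\le C\epsilon|x|$, so $|v-x|\le C(\Gamma_g+\epsilon|x|)$. By (10), $\langle b_h-b_g,v\rangle\le\Gamma_g/\epsilon$. These two bounds prove (8).

For (9), bound $V'$ from above by keeping the old $u$. Only the term of model $g$ changes. It equals $\langle1/w_g,Z^2\rangle/(2N_g)$, where $Z=Y_g-N_gw_gu$. The vector $Z$ increases by the bounded vector $\zeta=\epsilon^2a_g-w_gu-\xi$, and the denominator increases. Thus

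$$
V'-V\le\langle j_g-u,\zeta\rangle+C/N_g .
$$

By (7), the part $\epsilon^2a_g-w_gu$ of $\zeta$ contributes at most $C\epsilon^2(\Gamma_g+\epsilon|x|)$. The remaining part is

$$
-\langle j_g-u,\xi\rangle=\langle v-j_g,\xi\rangle-\langle v-u,\xi\rangle,
$$

and $\langle v-j_g,\xi\rangle=2n\rho-\langle\mathbf 1,v-j_g\rangle\le2n\rho-\frac23\Gamma_g$. This proves (9). $\square$

Now sum (9) along a no-regret trajectory, starting once $|x|\le C_0\epsilon^2$ holds permanently. The terms $1/N_g$ sum to $O(\log T)$. The terms $\langle v-u,\xi\rangle$ are bounded martingale differences and sum to $o(T)$. Hence, almost surely,

$$
\limsup_T\frac1T\Big(V(T)+\frac12\sum_{i=G+1}^T\Gamma_{g_i}(i-1)\Big)\le C\epsilon^5.\tag{11}
$$

By (8), the time average of $\max_h\langle b_h-b_{g_i},x(i-1)\rangle$ has limit superior at most $C\epsilon^3$. By (6), $\langle b_g,x\rangle=\epsilon^2(Am)_g+o(1)$. Dividing by $\epsilon^2$ and choosing $C\epsilon\le\delta$ proves the inequality of Theorem 2. If $m(T)\to m$, the average in that inequality tends to $\max_h(Am)_h-m\cdot Am$. $\square$

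### B.3 Proof of Theorem 3

Take $G=n=3$, so that $H$ is a Euclidean plane. With indices modulo 3, let $b_g,a_g,\ell_g$ be the unit vectors at angles

$$
120^\circ g,\qquad120^\circ g+75^\circ,\qquad120^\circ g-5^\circ,
$$

respectively. Put $A_{gh}=\langle b_g,a_h\rangle$ and $\theta=\frac14\cos80^\circ$. Fix an exact router, and let $E$ be the event that its shares converge. We show that $E$ has probability zero.

**Step 1: any limit is near the uniform portfolio.** The game's only symmetric equilibrium is uniform. Indeed, if $m$ is not uniform, then $\bar a(m)\ne0$ and there are at most two best responses. The best response to the pure strategy $g$ is $g+1$. An equilibrium with support $\{g,g+1\}$ would need $\bar a(m)$ at angle $120^\circ g+60^\circ$, which is outside the cone of $a_g$ and $a_{g+1}$.

By Section B.2, the limit $m$ on $E$ is almost surely a $C\epsilon$-equilibrium. By compactness, for small $\epsilon$,

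$$
\min_gm_g>\tfrac14,\qquad|\bar a(m)|<\theta/20.\tag{12}
$$

**Step 2: a function that best responses increase.** Define

$$
\Lambda(X)=\max_k\langle\ell_k,X\rangle\in[\,|X|/2,\,|X|\,],\qquad\Psi(X)=\Lambda(X)^2+\theta|X|^2\le2|X|^2 .
$$

Let $k$ attain the maximum, and put $p=2\Lambda(X)\ell_k+2\theta X$. Then $|p|\le3|X|$. We claim that, for every $g$,

$$
\langle p,a_g\rangle\ge2\theta|X|-C\max_h\langle b_h-b_g,X\rangle.\tag{13}
$$

For $g=k$ and $g=k-1$, the product $\langle\ell_k,a_g\rangle$ is $\cos80^\circ$ and $\cos40^\circ$ respectively. Both are at least $4\theta$, which gives (13).

For $g=k+1$, note that a nonzero $X$ has angle in $120^\circ k+[-65^\circ,55^\circ]$. The vector $b_k-b_{k+1}$ has length $\sqrt3$ and angle $120^\circ k-30^\circ$. So $\langle b_k-b_g,X\rangle\ge\sqrt3\cos85^\circ\,|X|$, which gives (13) for large $C$.

If the next prompt $\xi$ goes to $g$, convexity of $\Lambda^2$ gives

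$$
\Psi'-\Psi\ge\langle p,\epsilon^2a_g-\xi\rangle+\theta|\epsilon^2a_g-\xi|^2 .
$$

Use $|\xi|^2=2$, then (13), then (8) multiplied by $T$. For a constant $C_1$ and small $\epsilon$,

$$
\Psi'-\Psi\ge\theta(1+\epsilon^2|X|)-C_1\epsilon T\Gamma_g-\langle p,\xi\rangle.\tag{14}
$$

**Step 3: cancelling the negative term.** On $E$, (11) and (12) imply that eventually $N_h\ge T/4$ and $|j_h-u|\le\epsilon^2$ for all $h$. By (7),

$$
V\le CT\max_h|j_h-u|^2\le C\epsilon^2(T\Gamma_g+\epsilon|X|).
$$

Put $U=(T-1)V$, so that $U'-U=T(V'-V)+V$. Since $\rho=0$, (9) gives

$$
U'-U\le-\tfrac14T\Gamma_g+C\epsilon^3|X|+C-T\langle v-u,\xi\rangle.\tag{15}
$$

With $C_2=4(C_1+1)$, define

$$
L=\Psi-C_2\epsilon U,\qquad S=1+\epsilon^2|X|+\epsilon T\min_h\Gamma_h,\qquad q=C_2\epsilon T(v-u)-p .
$$

For small $\epsilon$, (14) and (15) show that eventually on $E$,

$$
L_{T+1}-L_T\ge\tfrac\theta2S_T+\langle q_T,\xi_{T+1}\rangle.\tag{16}
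$$

Both $S_T$ and $q_T$ are determined by the first $T$ rounds. By (7), $|q_T|\le C\epsilon^{-2}S_T$.

**Step 4: the drift dominates the noise.** Let $\Sigma_T=\sum_{i=G}^TS_i$, which tends to infinity. On $E$, the bounded vectors $j_h$ change by $O(1/T)$ per round, so $S$ has bounded increments. Thus $S_i^2-S_{i-1}^2\le O(S_i)$, and summing gives $S_T^2=O(\Sigma_T)$. It follows that

$$
\sum_i\frac{S_i^2}{\Sigma_i^2}=O\Big(\sum_i\frac{S_i}{\Sigma_i^{3/2}}\Big)<\infty .
$$

The martingale $\sum_i\langle q_i,\xi_{i+1}\rangle/\Sigma_i$ therefore has finite predictable quadratic variation on $E$, and so converges almost surely there. By Kronecker's lemma, $\sum_{i\le T}\langle q_i,\xi_{i+1}\rangle=o(\Sigma_T)$.

Summing (16), we find that eventually on $E$,

$$
2|X_{T+1}|^2\ge L_{T+1}\ge\tfrac\theta4\Sigma_T.\tag{17}
$$

Since $S\ge\epsilon^2|X|$, this gives $\Sigma_{T+1}\ge\Sigma_T+\epsilon^2\sqrt{\theta\Sigma_T/8}$. Therefore $\liminf\sqrt{\Sigma_T}/T\ge\frac12\epsilon^2\sqrt{\theta/8}$. Substituting into (17) yields

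$$
\liminf_T|X_T|/T\ge\theta\epsilon^2/16 .
$$

But (6) and (12) give $\lim_T|X_T|/T<\theta\epsilon^2/20$ on $E$. Hence $E$ has probability zero. $\square$
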